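# THE PRICE OF NOT KNOWING THE SCALING OF NEGATIVE CURVATURE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of f(x) = φ(Ax), where φ has a 1-Lipschitz Hessian and the unknown matrix A has singular values in a known interval [1, κ]. The goal is a point where the gradient of φ has norm at most γ² and its Hessian has no eigenvalue below −γ. Let Δ bound the initial optimality gap, and assume N = Δγ⁻³ ≥ 1. If A is known, O(N) evaluations of f and its first two derivatives suffice. If A is ignored, the standard bound is O(κ⁶N).

We give a deterministic linesearch algorithm which learns how to scale negative curvature directions and needs O(n²κ²N log(2nκ)) evaluations in dimension n. It solves a nonconvex subproblem. A variant which uses only standard linear algebra has a bound of order κ⁴, with a larger power of n.

Our main result shows that the exponent 2 is optimal. For each η > 0, every deterministic algorithm needs (κ²N)^(1−η) evaluations, provided that κ²N is large and that n and N exceed a suitable power of log(κ²N). The lower bound does not cover randomized algorithms.

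*Keywords:* Negative curvature; Linesearch algorithms; Scaling; Evaluation complexity; Lower bounds

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where f has gradient g(x) and Hessian H(x). Gould, Lucidi, Roma and Toint [12] observed that the two directions used by second-order linesearch methods differ in an essential way. A Newton direction comes with its own length, and does not depend on the coordinates. A negative curvature direction has no evident length, and the leftmost eigenvector changes with the coordinates. Their method therefore follows one direction at a time, and lets the linesearch look for the missing scale.

We ask how much of this missing information an algorithm can recover. Suppose that the problem is well scaled in some coordinates, which we are not told. Throughout, ‖·‖ is the Euclidean norm or the operator norm it induces.

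**ASSUMPTION 1** *We have f(x) = φ(Ax), where the singular values of A lie in [1, κ], φ is twice continuously differentiable, and*

$$\|\nabla^2\phi(w)-\nabla^2\phi(w')\|\le\|w-w'\|\quad\text{for all }w,w'.$$

*Moreover f(0) − inf f ≤ Δ.*

An algorithm knows n, κ and Δ, but not A. An *evaluation* returns f, g and H at one point, and the point returned by the algorithm counts as an evaluation. We call x *(ε, γ)-critical* if

$$\|A^{-T}g(x)\|\le\varepsilon\qquad\text{and}\qquad H(x)\succeq-\gamma A^TA. \tag{1.1}$$

These are the usual approximate second-order conditions for φ at Ax. We write N = Δγ⁻³. In this introduction we take ε = γ² and N ≥ 1.

If A is known, cubic regularization [6, 16] reaches (1.1) in O(N) evaluations. Comparable guarantees hold for linesearch methods [7, 17]. If A is unknown, we may use the facts that H is κ³-Lipschitz and that AᵀA ⪰ I. The same results then give O(κ⁶N). Our findings are as follows.

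| Setting, A unknown | Dependence on κ | Where |
|---|---|---|
| Bounds independent of n | κ⁶, optimal for deterministic methods | [6, 16], Proposition 5.7 |
| Bounds polynomial in n | κ², optimal exponent for deterministic methods | Theorems 3.2 and 5.1 |
| The same, using only standard linear algebra | κ⁴, upper bound only | Theorem 4.1 |

Thus two thirds of the exponent can be removed by learning, and the last third cannot be removed by any deterministic method.

The difficulty in the lower bound is the dimension. An algorithm with many more than n² evaluations could hope to identify A. We must therefore defeat it in a dimension far smaller than the number of evaluations, and we do so in polylogarithmic dimension. For κ = 1, this also shows that the classical exponent in γ⁻³ is already optimal in such dimensions, whatever the gradient tolerance.

Earlier lower bounds of order γ⁻³ concern particular algorithms [6], or use chains whose dimension is at least the number of evaluations [1], following [5]. The low-dimensional results in [4, 20, 22, 23] concern first-order points in a known norm. Adaptation to an unknown preconditioner is analysed for convex problems in [11, 14], and for first-order nonconvex optimization in [21]. Kornowski [13] proves an exponential cost of determinism for nonsmooth problems. We know of no earlier determination of the cost of an unknown scaling for second-order points.

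Several of our tools are borrowed. The determinant argument of Section 3 is standard in online learning [8], and the update of Section 4 is a space dilation in the sense of Shor [19]. Section 5 uses resisting oracles [15], chains [5], the interpolation of oracle answers as in [6, 9], and Shepard's formula [10, 18]. Its recursive reuse of variables resembles Bennett's reuse of memory [3].

Section 2 presents the algorithm and Section 3 bounds its complexity. Section 4 gives the variant with cheaper search directions. Section 5 proves the lower bounds.

## 2. THE SELF-SCALING LINESEARCH ALGORITHM

Assumption 1 gives, for all x, s and u,

$$|u^T(H(x+s)-H(x))u|\le\kappa\|s\|\,\|Au\|^2, \tag{2.1}$$

$$|u^T(g(x+s)-g(x)-H(x)s)|\le\tfrac12\kappa^2\|s\|^2\|Au\|. \tag{2.2}$$

By (2.1), each difference of two Hessians yields a symmetric matrix E with

$$|u^TEu|\le\|Au\|^2\quad\text{for all }u. \tag{2.3}$$

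The algorithm stores such matrices E₁, …, E_J. For a unit vector d, it uses

$$q(d)=\Big(1+\sum_{j=1}^J(d^TE_jd)^2\Big)^{1/2}$$

to estimate how quickly the curvature along d can change. We write g_k = g(x_k) and H_k = H(x_k).

### 2.1. Statement of the Algorithm

**Step 0. Initialization.** Set x₀ = 0, k = 0 and J = 0.

**Step 1. Choice of direction.** If ‖g_k‖ > ε, go to Step 2. Otherwise go to Step 3.

**Step 2. Newton-type step.** Let s_k be a global minimizer of g_kᵀs + ½sᵀH_k s + κ³‖s‖³/6. Set x_{k+1} = x_k + s_k and go to Step 5.

**Step 3. Negative curvature direction.** Find a unit vector d which maximizes (−dᵀH_k d)³/q(d)², with its sign chosen so that g_kᵀd ≤ 0. Put λ = −dᵀH_k d and q = q(d). If

$$\lambda^3/q^2\le\gamma^3/(1+J), \tag{2.4}$$

stop and return x_k.

**Step 4. Linesearch.** Set α = λ/(4κq). If

$$f(x_k+\alpha d)\le f(x_k)-\lambda\alpha^2/8, \tag{2.5}$$

set x_{k+1} = x_k + αd. Otherwise step forward through the values t = iα/⌈κ²⌉, i = 1, …, ⌈κ²⌉, until

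$$d^TH(x_k+td)\,d>-\lambda/2. \tag{2.6}$$

In that case store E_{J+1} = (H(x_k+td) − H_k)/(κt), increase J by one, and set x_{k+1} = x_k.

**Step 5. New iterate.** Increase k by one and return to Step 1.

As in [12], each iteration uses a single direction. The negative curvature direction is generally not an eigenvector. It is the direction whose trial step promises the largest decrease, given the failures seen so far.

**LEMMA 2.1** *Under Assumption 1, if (2.5) fails then one of the listed values of t satisfies (2.6). The stored matrix E satisfies (2.3) and dᵀEd > 2q.*

*Proof* Let θ(t) = f(x_k + td). Since θ′(0) ≤ 0, failure of (2.5) gives a point ξ ∈ [0, α] with θ″(ξ) > −λ/4. Some listed t lies within α/κ² of ξ. As θ″ is κ³-Lipschitz,

$$|\theta''(t)-\theta''(\xi)|\le\kappa\alpha=\lambda/(4q)\le\lambda/4.$$

This proves (2.6). Inequality (2.1) gives (2.3). Finally θ″(0) = −λ, so dᵀEd > λ/(2κα) = 2q. ∎

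## 3. COMPLEXITY ANALYSIS

We first show that the linesearch seldom fails.

**LEMMA 3.1** *Under Assumption 1, we have J ≤ n(n+1) log(nκ⁴) throughout the run.*

*Proof* Equip the symmetric matrices with the Frobenius inner product. This space has dimension p = n(n+1)/2. Define the operator

$$\mathcal M_J=I+\sum_{j\le J}E_j\langle E_j,\cdot\,\rangle .$$

Then q(d)² = ⟨ddᵀ, 𝓜_J ddᵀ⟩. For a newly stored matrix E, Lemma 2.1 and the Cauchy–Schwarz inequality give

$$4q^2<\langle E,dd^T\rangle^2\le\langle E,\mathcal M_J^{-1}E\rangle\,q^2 .$$

Each update therefore multiplies the determinant by more than 5.

By (2.3), ⟨E_j, E_j⟩ ≤ nκ⁴. Put τ = J/p. Comparing the determinant with the trace gives

$$5^\tau\le1+\tau n\kappa^4\le e^\tau n\kappa^4 .$$

Since log 5 − 1 > ½, we obtain τ ≤ 2 log(nκ⁴). ∎

**THEOREM 3.2** *Under Assumption 1, the algorithm returns an (ε, γ)-critical point after*

$$O\Big(\kappa^{3/2}\Delta\varepsilon^{-3/2}+n^2\kappa^2(1+\Delta\gamma^{-3})\log(2n\kappa)\Big)$$

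*evaluations. The implied constant is absolute.*

*Proof* At termination ‖A⁻ᵀg_k‖ ≤ ‖g_k‖ ≤ ε. Suppose that a unit vector u satisfied −uᵀH_k u > γa, where a = ‖Au‖² ≥ 1. By (2.3), q(u)² ≤ (1+J)a². Hence

$$\frac{(-u^TH_ku)^3}{q(u)^2}>\frac{\gamma^3a}{1+J}\ge\frac{\gamma^3}{1+J},$$

contrary to (2.4). The returned point therefore satisfies (1.1).

Let J̄ be the bound in Lemma 3.1. The values f(x_k) never increase. When (2.5) holds, they decrease by at least

$$\frac{\lambda^3}{128\kappa^2q^2}>\frac{\gamma^3}{128\kappa^2(1+\bar J)} .$$

This happens at most 128κ²(1+J̄)Δγ⁻³ times, at a cost of one evaluation each time. The test (2.5) fails at most J̄ times, at a cost of at most ⌈κ²⌉ + 1 evaluations each time.

Since H is κ³-Lipschitz, the estimates of Nesterov and Polyak [16] give, in Step 2,

$$f(x_k)-f(x_{k+1})\ge\kappa^3\|s_k\|^3/12,\qquad\|g_{k+1}\|\le\kappa^3\|s_k\|^2 .$$

At most 12κ^{3/2}Δε^{−3/2} such steps can thus end with ‖g_{k+1}‖ > ε. Every other Newton-type step is followed by an execution of Step 3. Each execution of Step 3, except the last, is followed by a test (2.5), and these have been counted. ∎

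The algorithm never refers to A. Its output therefore satisfies (1.1) for all matrices A for which Assumption 1 holds, simultaneously.

## 4. COMPUTATION OF THE SEARCH DIRECTIONS

Step 2 reduces to an eigenvalue decomposition and a scalar equation [16]. Step 3 requires no evaluations, but it is a global nonconvex optimization problem, and we have no polynomial-time method for it. Storing gradient residuals instead of Hessian differences turns it into an eigenvalue problem, at the cost of a weaker bound.

The variant stores vectors y₁, …, y_J and uses B = I + Σ_j y_j y_jᵀ. Steps 3 and 4 are replaced as follows.

**Step 3′.** Let d be a leftmost eigenvector of the pencil (H_k, B), with dᵀBd = 1 and g_kᵀd ≤ 0. Put λ = −dᵀH_k d. If λ ≤ γ/(1+J), stop and return x_k.

**Step 4′.** Set α = λ/(4κ²). If (2.5) holds, set x_{k+1} = x_k + αd. Otherwise find t = iα/⌈κ²⌉, with 1 ≤ i ≤ ⌈κ²⌉, for which

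$$y=\frac{2\,(g(x_k+td)-g_k-tH_kd)}{\kappa^2t^2}$$

satisfies yᵀd > 1. Store y, increase J by one, and set x_{k+1} = x_k.

**THEOREM 4.1** *Under Assumption 1, this variant is well defined, and returns an (ε, γ)-critical point after*

$$O\Big(\kappa^{3/2}\Delta\varepsilon^{-3/2}+n^3\kappa^4(1+\Delta\gamma^{-3})\log^3(2\kappa)\Big)$$

*evaluations.*

*Proof* We have ‖d‖ ≤ 1, so (2.2) gives |yᵀu| ≤ ‖Au‖ for every stored y and every u. Hence B ⪯ (1+J)AᵀA, and the stopping test implies (1.1).

Suppose that (2.5) fails, and put e(t) = dᵀ(g(x_k+td) − g_k − tH_k d). Then

$$-\frac{\lambda\alpha^2}{8}<f(x_k+\alpha d)-f(x_k)\le-\frac{\lambda\alpha^2}{2}+\int_0^\alpha e(t)\,dt ,$$

so e exceeds 3λα/8 somewhere in [0, α]. On this interval |e′| ≤ κ³α. Over a distance α/κ², the function e therefore varies by at most κα² ≤ λα/4. Some listed t thus has e(t) > λα/8, and for this t we have yᵀd > λ/(4κ²α) = 1.

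It follows that yᵀB⁻¹y > 1, so each update at least doubles det B. Also ‖y‖ ≤ κ. With τ = J/n we get

$$2^\tau\le1+\tau\kappa^2\le2^{1+\tau/2}\kappa^2 ,$$

and hence J ≤ n(2 + 4 log₂κ).

Each step that passes (2.5) decreases f by at least γ³/(128κ⁴(1+J)³). We conclude by counting as in Theorem 3.2. ∎

## 5. LOWER BOUNDS

We now come to the main result.

**THEOREM 5.1** *For each η ∈ (0, 1) there is a constant C_η with the following property. Let κ ≥ 1, N = Δγ⁻³ and Θ = κ²N, and suppose that*

$$\Theta\ge C_\eta,\qquad\min(n,N)\ge(\log\Theta)^{C_\eta}.$$

*Then, for every deterministic algorithm, there are A and φ satisfying Assumption 1 such that the condition H(x) ⪰ −γAᵀA fails at each of its first Θ^(1−η) evaluation points.*

*The function f can be taken to be quadratic near each of these points, so derivatives of higher order do not help.*

The proof has three parts. We first build a function of few variables whose Hessian has a negative eigenvalue at every point that the algorithm can find. We then prove an interpolation lemma. Finally, we choose A so that the evaluation points are far apart in the hidden coordinates. The same answers can then be explained by a much smoother function φ.

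### 5.1. A Hard Function of Few Variables

Fix integers ℓ ≥ 1, b ≥ 2 and ν such that

$$T:=b^\ell<2^\nu .$$

In particular ℓ ≤ ν. We write C, C₁, C₂ for absolute constants. A quantity is called *moderate* if it is at most (bν)^C.

Extend t(8−t)/2 from [0, 8] to a function of period 8. Convolve it with a smooth probability density of fixed shape, scaled to have support in [−1/(10ν), 1/(10ν)]. Call the result ψ.

We have 0 ≤ ψ ≤ 8, and ψ > 3 on [2, 6]. Within distance 1/(10ν) of 8ℤ we have ψ < 1/ν, and elsewhere ψ″ = −1. The function

$$W(z)=\sum_{i=1}^\nu\psi(z^{(i)}),\qquad z\in\mathbb R^\nu,$$

therefore has the following properties.

- **(W1)** We have 0 ≤ W ≤ 8ν, and the first three derivatives of W are moderate.
- **(W2)** If W(z) ≥ 1, then W has second derivative −1 at z along some coordinate vector.
- **(W3)** The set {W ≤ 3} occupies at most a fraction 2^{−ν} of a period cell.

We also use three scalar functions:

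$$\sigma(t)=(2-t)_+^4,\qquad G(t)=81-(3-t)_+^4,$$

and a fixed smooth β: ℝ → [0, 1] which equals 1 for t ≤ 4/3 and 0 for t ≥ 5/3. The functions −σ and G are C³, concave and nondecreasing.

We define pairs (h, S) recursively. A pair of level j consists of two functions of jbν variables, with

$$0\le h\le M_j:=(C_2b\nu)^j\qquad\text{and}\qquad S\ge0 .$$

At level 0 there are no variables, and h = S = 0.

A pair of level j+1 is built from b pairs (h_i, S_i) of level j, called its *children*, and from b *keys* a₁, …, a_b ∈ ℝ^ν. All the children use the same variables y. The new variables are z₁, …, z_b ∈ ℝ^ν. With M = M_j, put

$$W_i=W(z_i/\sqrt M-a_i),$$

$$u_i=h_i(y)+M\big[128\nu-\sigma(S_i(y))\,(8\nu-W_i)\big],$$

$$p_1=u_1,\qquad p_{i+1}=\beta(W_i)\,u_{i+1}+(1-\beta(W_i))\,p_i\quad(1\le i<b),$$

and define

$$h=p_b+C_1\nu M\sum_{i=1}^{b-1}G(W_i),\qquad S=W_b . \tag{5.1}$$

The constant C₁ is fixed in the next proof. Since 0 ≤ u_i ≤ 129νM and 0 ≤ G(W_i) ≤ 81, we have 0 ≤ h ≤ M_{j+1} for a suitable C₂.

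Informally, a small value of S_i signals that child i has been solved, and this reveals a_i. Moving z_i to the place indicated by a_i then replaces child i by child i+1, on the same variables. Each level multiplies the work by b, but adds only bν variables.

**LEMMA 5.2** *At every point where S ≥ 1, there is a unit vector v with vᵀ∇²h v ≤ −1 and vᵀ∇²S v ≤ 0.*

*Proof* We use induction on the level. At level 0 there is nothing to prove. We shall use the identity

$$v^T\nabla^2(\Psi\circ F)\,v=\Psi'(F)\,v^T\nabla^2F\,v+\Psi''(F)\,(v^T\nabla F)^2. \tag{5.2}$$

Let i be the largest index in {1, …, b−1} with W_i < 2, and put i = 0 if there is none. Then p_b = p_{i+1} near the point. We distinguish three cases.

(i) *Suppose that i ≥ 1 and W_i ≥ 1.* Freeze all variables except z_i. Then h = Ψ(W_i) for a scalar function Ψ.

The function u_{i+1} does not depend on W_i, and p_i is affine in W_i with slope in [0, 16M]. Both take values in [0, 129νM]. The first two derivatives of p_{i+1} with respect to W_i are therefore at most CνM in absolute value.

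On [1, 2] we have G′ ≥ 4 and G″ ≤ −12. We can thus fix an absolute C₁ for which Ψ′ ≥ M and Ψ″ ≤ 0 there. By (W2), some coordinate vector v in the block z_i has vᵀ∇²W_i v = −1/M. Then (5.2) gives vᵀ∇²h v ≤ −1. The function S does not depend on z_i.

In the remaining cases i = 0 or W_i < 1, so p_b = u_{i+1} near the point.

(ii) *Suppose that S_{i+1}(y) ≥ 1.* As a function of y, h is the sum of h_{i+1} and a concave nondecreasing function of S_{i+1}. By (5.2), the vector given by the induction hypothesis for this child satisfies vᵀ∇²h v ≤ −1. The function S does not depend on y.

(iii) *Suppose that S_{i+1}(y) < 1.* Then σ(S_{i+1}(y)) ≥ 1. As a function of z_{i+1}, h is locally Ψ(W_{i+1}) with Ψ′ ≥ M and Ψ″ ≤ 0.

Also W_{i+1} ≥ 1. This follows from the choice of i if i+1 < b, and from S ≥ 1 if i+1 = b. We conclude by (W2) and (5.2), as in case (i). Along the chosen vector, the second derivative of S is 0 or −1/M. ∎

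**LEMMA 5.3** *There is a moderate Q ≥ 1, depending only on b and ν, such that every h of level ℓ satisfies ‖∇²h‖ ≤ Q and ‖∇³h‖ ≤ Q everywhere.*

*Proof* Expand (5.1) as

$$h=\sum_{i=1}^b\pi_i(z)\,h_i(y)+r(y,z),$$

where

$$\pi_i=\beta(W_{i-1})\prod_{i\le i'<b}(1-\beta(W_{i'})),$$

and β(W₀) is read as 1. The weights π_i are nonnegative and sum to one.

For k ≤ 3, the k-th derivatives of the W_i and S_i are at most a moderate multiple of M^{−k/2}. For S_i this uses the fact that M_j/M_{j−1} is moderate. There is therefore a moderate P ≥ 1, independent of the level, with

$$\sum_i\|\nabla^k\pi_i\|\le PM^{-k/2},\qquad\|\nabla^kr\|\le PM^{1-k/2}\qquad(k=1,2,3).$$

Let D_k(j) be the supremum of ‖∇ᵏh‖ over all points and all pairs of level j, and put D₀(j) = M_j. The product rule gives

$$D_k(j+1)\le D_k(j)+3P\sum_{i=1}^kM_j^{-i/2}D_{k-i}(j)+PM_j^{1-k/2}.$$

The coefficient of D_k(j) is one because the π_i form a convex combination.

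The numbers M_j increase and are at least 1, and D_k(0) = 0 for k ≥ 1. Summing the recurrence for k = 1, 2, 3 in turn gives, for j ≤ ℓ,

$$D_1(j)\le4P\ell\sqrt{M_j},\qquad D_2(j)\le C(P\ell)^2,\qquad D_3(j)\le C(P\ell)^3 .$$

Since ℓ ≤ ν, the last two bounds are moderate. ∎

**LEMMA 5.4** *Consider a deterministic rule which chooses T points of ℝ^{ℓbν}, each using the values, gradients and Hessians at the previous points. There is a function h of level ℓ such that, when the rule is applied to h, the Hessian ∇²h has an eigenvalue at most −1 at all T points.*

*Proof* List all the keys recursively: those of child 1, then a₁, those of child 2, then a₂, and so on. There are K ≥ T keys in all. If the t-th key enters through the function W_i of some pair, let X_t be the set of points at which this W_i is at most 3. The set X_t depends on no other key.

We claim the following. *If x lies outside X_t ∪ … ∪ X_K, then S(x) > 3, and h is determined near x by the first t keys.* More precisely, two lists which share their first t keys, and for each of which x avoids these sets, give functions that coincide near x.

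The inequality S(x) > 3 holds because the last key is a_b. For the other assertion we use induction on the level. Suppose that the t-th key is a_i or belongs to child i. Then W_{i′} > 3 for all i′ ≥ i. Near x we therefore have p_b = p_i, and G(W_{i′}) = 81 for i ≤ i′ < b. So h involves only the first i children and the keys a₁, …, a_i.

If the t-th key is a_i, we are done. Otherwise the induction hypothesis applies to child i. It gives σ(S_i) = 0 near the point, so u_i = h_i + 128νM, and this is locally determined by the first t keys. The key a_i enters p_i only through u_i. The claim follows.

Now run the rule. After it names its t-th point x_t, fix the t-th key so that X_t contains none of x₁, …, x_t. Such a key exists by (W3), because T·2^{−ν} < 1. Answer using any completion of the list for which x_t avoids the later sets. By the claim, the answer does not depend on the completion.

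After T points, fix the remaining keys so that their sets avoid all T points. The resulting h agrees with every answer, and S(x_t) > 3 for each t. Lemma 5.2 completes the proof. ∎

### 5.2. Interpolation

We need a form of Whitney's extension theorem whose constant is independent of the dimension, and which preserves a lower bound.

**LEMMA 5.5** *Let ν ≥ 1 and μ > 0. Let w₁, w₂, … be at most 2^ν distinct points of ℝⁿ, and let P₁, P₂, … be quadratic polynomials such that*

$$\|\nabla^k(P_i-P_j)(w_i)\|\le\mu\|w_i-w_j\|^{3-k}\qquad(k=0,1,2) \tag{5.3}$$

*for all i and j. Put F_i(w) = P_i(w) + μ‖w − w_i‖³.*

*Then there is a C² function φ which equals P_i near each w_i, has a Cμν³-Lipschitz Hessian, and satisfies φ ≥ min_i F_i − ½.*

*Proof* Let τ = ν + 4 and r_i = ‖w − w_i‖. Away from the given points, define

$$\omega_i=\frac{r_i^{-\tau}}{\sum_jr_j^{-\tau}},\qquad F=\sum_i\omega_iF_i .$$

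Clearly F ≥ min_i F_i.

Fix w, number the points so that w₁ is nearest to it, and put ρ = r₁. Then ‖w_i − w₁‖ ≤ 2r_i. Expanding P_i − P₁ about w_i and using (5.3) gives

$$\|\nabla^k(F_i-F_1)(w)\|\le C\mu r_i^{3-k}\qquad(0\le k\le3).$$

For k = 1, 2, 3, the k-th derivative of τ log r_j has norm at most Cτρ^{−k}. Differentiating the quotient which defines ω_i therefore gives

$$\|\nabla^k\omega_i\|\le C(\tau/\rho)^k\omega_i .$$

Since F − F₁ = Σ_i ω_i(F_i − F₁), we obtain

$$\|\nabla^3F(w)\|\le C\mu+C\mu\tau^3\sum_i\omega_i\,(r_i/\rho)^3 .$$

The terms with r_i ≤ 2ρ contribute at most 8 to the sum. Each other term is at most (ρ/r_i)^{τ−3} ≤ 2^{−ν}. Hence ‖∇³F(w)‖ ≤ Cμν³.

As w → w₁, we have ∇ᵏω_i = O(ρ^{τ−k}) for i ≠ 1. So F extends to a C² function whose Taylor quadratic at each w_i is P_i. Its Hessian is Lipschitz with a constant L₀ ≤ Cμν³.

Finally, take a fixed smooth χ which equals 1 near 0 and vanishes on [1, ∞). Put

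$$\phi=F-\sum_i\chi(r_i/\delta)\,(F-P_i),$$

with δ so small that the balls r_i ≤ δ are disjoint. We have ‖∇ᵏ(F − P_i)‖ ≤ L₀r_i^{3−k} for k ≤ 3. This correction therefore increases the Lipschitz constant by at most an absolute factor. It changes the values by at most L₀δ³, which is below ½ for small δ. ∎

### 5.3. Proof of Theorem 5.1

Let m = ℓbν and M = M_ℓ, and suppose for now that n ≥ 13m. We may assume that the first evaluation is at the origin. We first construct an unnormalized example, then rescale it, and finally choose ℓ, b and ν.

*The answers.* Write x = (v, z) ∈ ℝ^m × ℝ^{n−m}. Answer each evaluation with the value, gradient and Hessian of h̃(x) = h(v), where h is supplied by Lemma 5.4. Report all higher derivatives as zero. Let x₁, …, x_T be the evaluation points.

*The matrix.* Choose a linear isometry R: ℝ^m → ℝ^{n−m} uniformly at random. For fixed v and z, the probability that zᵀRv > ½‖v‖‖z‖ is at most e^{−(n−m)/8}, by the standard bound on spherical caps [2, Lemma 2.2]. Since

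$$T^2e^{-(n-m)/8}<4^\nu e^{-3\nu/2}<1,$$

we can fix R so that zᵀRv ≤ ½‖v‖‖z‖ for every difference (v, z) = x_i − x_j.

Let U = {(v, Rv) : v ∈ ℝ^m}, and let Π be the orthogonal projector onto U. Define

$$A=\Pi+\kappa(I-\Pi).$$

Its singular values are 1 and κ. Each difference x = (v, z) of evaluation points satisfies

$$\operatorname{dist}(x,U)^2\ge\tfrac12\|z-Rv\|^2\ge\tfrac14\|x\|^2 .$$

The points w_i = Ax_i therefore satisfy

$$\|w_i-w_j\|\ge\tfrac12\kappa\|x_i-x_j\|. \tag{5.4}$$

*The function.* Discard repeated points. Let P_i(w) be the Taylor quadratic of h̃ at x_i, evaluated at A⁻¹w. By Lemma 5.3, (5.4) and ‖A⁻¹‖ ≤ 1, we have for k ≤ 2

$$\|\nabla^k(P_i-P_j)(w_i)\|\le Q\|x_i-x_j\|^{3-k}\le\frac{8Q}{\kappa}\|w_i-w_j\|^{3-k}.$$

Apply Lemma 5.5 with μ = 8Q/κ. We obtain φ with an L-Lipschitz Hessian, where L = Q′/κ and Q′ ≥ Q is a moderate number depending only on b and ν.

The function f(x) = φ(Ax) reproduces every answer, so the algorithm visits the same points when applied to f. At each x_i, Lemma 5.4 gives a unit vector v along which h has curvature at most −1. The unit vector u = (v, Rv)/√2 belongs to U, so Au = u. Hence

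$$u^T\nabla^2\phi(w_i)\,u\le-\tfrac12 . \tag{5.5}$$

We next bound φ from below. Since 0 ≤ h ≤ M and ‖∇²h‖ ≤ Q, we have ‖∇h‖² ≤ 2QM. With r = ‖w − w_i‖, it follows that

$$F_i(w)\ge-\sqrt{2QM}\,r-\tfrac12Qr^2+\mu r^3\ge-M-Qr^2+\mu r^3\ge-M-Q^3/\mu^2 .$$

Here Q³/μ² = Qκ²/64. Since also f(0) ≤ M, we obtain

$$f(0)-\inf f\le2M+Q\kappa^2 .$$

*Rescaling.* Replace φ(w) by 64γ³L²φ(w/(4γL)). The two scale factors do not depend on the algorithm, so the construction can be carried out against the correspondingly rescaled algorithm.

The new Hessian is 1-Lipschitz. By (5.5), it has an eigenvalue at most −2γ at each of the T points. The new optimality gap is at most 64γ³Q′²(2M/κ² + Q′). This is at most Δ provided that

$$256\,Q'^2M\le\Theta\qquad\text{and}\qquad128\,Q'^3\le N. \tag{5.6}$$

*The parameters.* Take ν = ⌈log₂Θ⌉ + 1 and b = ⌈ν^{4/η}⌉. Every moderate quantity is now bounded by a power of log Θ which depends only on η. Let ℓ be the largest integer for which M = (C₂bν)^ℓ satisfies the first inequality in (5.6).

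For large Θ we have ℓ ≥ 1 and T ≤ Θ < 2^ν. Also C₂ν ≤ b^{η/2}, so M ≤ T^{1+η/2}. By the maximality of ℓ, Θ/M is moderate. Hence, for large Θ,

$$T\ge M^{1-\eta/2}\ge\Theta^{1-\eta}+2 .$$

Finally, 13m and 128Q′³ are moderate. The conditions n ≥ 13m and (5.6) therefore hold when C_η is large enough. ∎

### 5.4. Consequences

**COROLLARY 5.6** *Fix a, δ > 0. No deterministic algorithm reaches (1.1), on all problems satisfying Assumption 1 with N ≥ 1, within either of the bounds*

$$O\big((nN)^a\kappa^{2-\delta}\big)\qquad\text{or}\qquad O\big((n\kappa)^aN^{1-\delta}\big).$$

*This holds for every choice of the gradient tolerance ε.*

*Proof* We may assume δ < 1. For the first bound, apply Theorem 5.1 with η = δ/4 and n = N = ⌈(log κ)^{C_η+1}⌉, and let κ → ∞. For the second, take η = δ/2, κ = 1 and n = ⌈(log N)^{C_η}⌉, and let N → ∞. ∎

In particular, no deterministic bound is polynomial in n, N and log κ.

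Some dependence on n in Theorems 3.2 and 4.1 is also necessary, as a standard rotation argument [15] shows.

**PROPOSITION 5.7** *Suppose that N ≥ 32 and that the integer T satisfies T ≤ min(n − 1, κ⁶N/32). For every deterministic algorithm there is a problem satisfying Assumption 1 on which H(x) ⪰ −γAᵀA fails at the first T evaluation points.*

*Proof* Let e₁, …, e_{T+1} be an orthonormal basis of the first T+1 coordinates. Put δ_t = 2γ/κ³ for t ≤ T, and δ_{T+1} = 2γ. Define

$$f(x)=2\gamma\sum_{t=1}^{T+1}\delta_t^2\big(\cos(e_t^Tx/\delta_t)-1\big).$$

Let A equal κI on the span of e₁, …, e_T, and the identity on its orthogonal complement. Then φ = f∘A⁻¹ is separable and has a 1-Lipschitz Hessian. The optimality gap is 16γ³(T/κ⁶ + 1) ≤ Δ.

Choose e_t after the t-th evaluation point is named, so that the projection of this point on ℝ^{T+1} lies in the span of e₁, …, e_t. At that point the later terms have value and gradient zero. Their total Hessian is −2γI on the rest of ℝ^{T+1}. The answer is therefore independent of the later choices.

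At all T points, the curvature along e_{T+1} is −2γ, while Ae_{T+1} = e_{T+1}. ∎

## 6. CONCLUSIONS

The absence of a natural scaling for negative curvature directions, noted in [12], has a definite cost. Consider deterministic methods with the usual tolerances ε = γ², and allow factors polynomial in the dimension. An unknown linear change of variables with condition number κ then multiplies the evaluation complexity by κ², in the sense that this exponent is attained and no smaller one is possible. Bounds independent of the dimension require κ⁶.

We have not determined the best power of n, and the lower bound loses a factor (κ²N)^η. We do not know whether the exponent 2 can be attained with polynomial-time subproblems, for which we obtain the exponent 4. Finally, our proof chooses A and φ after seeing the evaluation points, so it gives no lower bound for randomized methods.
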